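# Covert Communication over Classical-Quantum Channels Against a Warden with Bounded Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over $n$ uses of a memoryless classical-quantum channel when the warden can store only $q$ qubits. The channel has a finite input alphabet and finite-dimensional outputs, and it obeys the square root law. The warden knows the code, acts adaptively, and has unlimited classical resources. Covertness is measured by the relative entropy of his final registers. For uniform messages and deterministic encoders, we determine the throughput–key region whenever $d^2\log_2(n+1)\le q=o(n)$, where $d$ is the dimension of his output. The covert capacity is the same as against an unrestricted warden. In the key requirement, however, his quantum relative entropy is replaced by a measured relative entropy. A converse shows that the range $o(n)$ cannot be enlarged in general. On some channels, a receiver who gets a heavily erased copy of the warden's output attains the covert capacity with no key, even against a small linear memory. With an arbitrarily small loss in the two rates, the receiver needs only a constant number of qubits. We also find the region for $q=0$ when the covertness budget vanishes.

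## I. Introduction

Covert communication hides the fact that a transmission takes place. Alice has noisy channels to a receiver Bob and a warden Willie, and one "innocent" input stands for silence. Bob must decode her message, while Willie must be unable to tell her codeword from silence.

Bash, Goeckel and Towsley [2] found that on the order of $\sqrt n$ covert bits can be sent in $n$ uses of a Gaussian channel. This is the *square root law* (SRL). Bloch [3] and Wang, Wornell and Zheng [4] found the constant for discrete memoryless channels, and [3] also determined the required secret key. For classical-quantum channels the covert capacity is given by Wang [5] and by Bullock, Sheikholeslami, Tahmasbi, Macdonald, Guha and Bash [1]. The latter also give the key requirement. For binary inputs, with outputs $\sigma_x$ at Bob and $\rho_x$ at Willie, it is proportional to $[D(\rho_1\|\rho_0)-D(\sigma_1\|\sigma_0)]^+$.

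The warden in [1] may store all $n$ systems and measure them jointly. A restricted Bob is considered there, but a restricted Willie is not. We ask: *how much quantum memory does Willie need in order to force this key requirement?*

One might expect about $\sqrt n$ qubits to suffice. The message and key together contain only $O(\sqrt n)$ bits, so the usual argument that charges one bit of entropy per stored qubit gives nothing beyond that point. We show that his memory has no effect on the key formula between logarithmic and linear size.

For binary inputs and $D_B=D(\sigma_1\|\sigma_0)>0$, under the SRL assumptions of Section II, the answer is as follows. Here $D_{\rm m}$ is the largest relative entropy obtainable by measuring one system, and $\eta\ge\eta_0$ are the quantum Fisher informations in (2) and (10).

| Willie's memory | Covert capacity | Key needed at capacity |
|---|---|---|
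| $q=0$ (vanishing budget) | $D_B/\sqrt{\eta_0/2}$ | $[D_{\rm m}(\rho_1\Vert\rho_0)-D_B]^+/\sqrt{\eta_0/2}$ |
| $d^2\log_2(n+1)\le q=o(n)$ | $D_B/\sqrt{\eta/2}$ | $[D_{\rm m}(\rho_1\Vert\rho_0)-D_B]^+/\sqrt{\eta/2}$ |
| unlimited [1] | $D_B/\sqrt{\eta/2}$ | $[D(\rho_1\Vert\rho_0)-D_B]^+/\sqrt{\eta/2}$ |

To our knowledge, the first two rows are new. Wardens with a specified optical detector appear in [6], while recent work such as [7], [8] imposes covertness on the warden's whole quantum output.

The closest ideas come from cryptography. Our model is a bounded-quantum-storage model [9]. The gap that we exploit is a form of information locking [10], which has been used to send secret messages at high rates [11]–[13], including with key recycling [12]. In our setting the honest parties have only $O(\sqrt n)$ bits of entropy, and the adversary may carry far more qubits than that throughout the transmission.

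The main step of the proof replaces Willie's qubits by a classical hint of comparable length. We then show that such a hint reveals little about a sparse codeword beyond what symbol-by-symbol measurements reveal. Alice recycles the entropy that Willie has not learned, as in pseudorandom generators for bounded space [14].

Section II gives the model and tools. Section III proves achievability and the converse, Section IV treats special cases, and Section V discusses what remains open.

## II. Prerequisites

### A. Notation

Logarithms are natural unless marked, $[r]^+=\max(r,0)$, and $h(r)=r\log r-r+1$. For a word $\mathbf x$ we write $\rho_{\mathbf x}=\bigotimes_i\rho_{x_i}$. The number of values of a variable $S$ is $|S|$. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly over the wardens considered.

### B. Channel Model

Input $x\in\mathcal X=\{0,\dots,N\}$ gives finite-dimensional states $\sigma_x$ at Bob and $\rho_x$ at Willie. The input $0$ is innocent. Throughout, we make the SRL assumptions of [1]:

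- $\operatorname{supp}\sigma_x\subseteq\operatorname{supp}\sigma_0$ and $\operatorname{supp}\rho_x\subseteq\operatorname{supp}\rho_0$ for all $x$;
- $\rho_0$ is not a mixture of $\rho_1,\dots,\rho_N$.

We restrict to the supports, so $\sigma_0$ and $\rho_0$ are invertible. Willie's dimension is $d$.

### C. Covert Communication Scheme and Decoding Reliability

The message $m\in\{1,\dots,M\}$ and the key $k\in\{1,\dots,K\}$ are uniform, independent, and unknown to Willie. A scheme consists of a public deterministic map $(m,k)\mapsto\mathbf x(m,k)\in\mathcal X^n$ and a decoding measurement for each key. Bob's average error probability is $P_{\rm e}$. Willie's average state is $\bar\rho^n=\frac1{MK}\sum_{m,k}\rho_{\mathbf x(m,k)}$.

### D. Bounded Memory and Covertness Criteria

**Definition 1.** A *$q$-qubit warden* has a quantum register $Q$ of dimension at most $2^q$ and an unbounded classical register $Y$. When an output arrives, he applies an instrument with finitely many outcomes to that output and $Q$. The instrument may depend on $Y$ and on the scheme. He appends the outcome to $Y$ and keeps the quantum output in $Q$.

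Such a warden is a channel $\Lambda$ from the $n$ outputs to $YQ$. Our covertness measure is
$$\mathcal D_q=\sup_\Lambda D\big(\Lambda(\bar\rho^n)\,\|\,\Lambda(\rho_0^{\otimes n})\big).\tag{1}$$
For $q\ge n\log_2d$ this is the measure used in [1]. By Pinsker's inequality, $\mathcal D_q\to0$ forces the detection error of every $q$-qubit warden to $1/2$.

Fix a budget $\delta_n$ with $n^{-1+c_0}\le\delta_n\le1$ for some constant $c_0>0$.

**Definition 2.** A pair $(L,J)\in\mathbb R_+^2$ is *achievable against $q_n$ qubits* if some sequence of schemes has $P_{\rm e}\to0$, has $\mathcal D_{q_n}\le\delta_n$ for large $n$, and satisfies
$$\liminf\frac{\log M}{\sqrt{n\delta_n}}\ge L,\qquad\limsup\frac{\log K}{\sqrt{n\delta_n}}\le J.$$
A diagonal argument shows that the achievable pairs form a closed set.

### E. Quantum-secure Covert State

For $v\in\mathbb R_+^N$ put $\Delta_v=\sum_{x\ne0}v_x(\rho_x-\rho_0)$. If $\rho_0=\sum_i\lambda_i|i\rangle\langle i|$, let
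$$\eta(v)=\sum_{i,j}\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\,|\langle i|\Delta_v|j\rangle|^2,\tag{2}$$
where the fraction is $1/\lambda_i$ if $\lambda_i=\lambda_j$.

Let $P_X(x)=\alpha v_x$ for $x\ne0$, with the remaining mass on $0$. The average outputs are $\sigma_\alpha$ and $\rho_\alpha=\rho_0+\alpha\Delta_v$. Uniformly for bounded $v$ [1, Lem. 1],
$$D(\rho_\alpha\|\rho_0)=\tfrac12\alpha^2\eta(v)+O(\alpha^3).\tag{3}$$

We factor Willie's channel through a classical variable $Z$. Put $\xi_x=\rho_x$ for $x\neq0$, and add finitely many states $\xi_z$ so that the family spans the Hermitian operators. For small $p>0$ there is a state $\xi_0$ such that
$$\rho_0=\sum_{z\in\mathcal Z}P_0(z)\xi_z,\qquad P_0(z)=p\ \ (z\ne0),\qquad P_0(0)\ge p.$$
Set $P(z|0)=P_0(z)$, and $P(z|x)=1\{z=x\}$ for $x\neq0$. Then $\rho_x=\sum_zP(z|x)\xi_z$ and $\rho_x\preceq\rho_0/p$. Under $P_X$, the variable $Z$ has law $P_Z=P_0+O(\alpha)$. We use the same symbols for product laws on words.

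### F. Lemmas and Definitions

Define
$$B(v)=\sum_{x\ne0}v_xD(\sigma_x\|\sigma_0),\qquad W(v)=\sum_{x\ne0}v_xD(\rho_x\|\rho_0),$$
$$W_{\rm m}(v)=\sup_{\mathcal M}\sum_{x\ne0}v_xD\big(\mathcal M(\rho_x)\|\mathcal M(\rho_0)\big),$$
where $\mathcal M$ ranges over measurements of one system. For a function $f$, let
$$\mathcal C(f)=\bigcup_{v:\ \eta(v)\le2}\big\{(L,J):0\le L\le B(v),\ J\ge[f(v)-B(v)]^+\big\}.$$

Let $H^\zeta_{\min}$ be the smooth min-entropy, with smoothing in purified distance. We write $H(S|E)\gtrsim r$ if $H^\zeta_{\min}(S|E)\ge r-o(\sqrt{n\delta_n})$ for a negligible $\zeta$. For classical $S$ we use these standard facts [15]:

- Processing $E$ does not decrease the entropy.
- Appending a function $A$ of $S$ to $S$ does not change it, and conditioning on $A$ costs at most $\log|A|$.
- Appending an independent uniform $F$ to $S$ adds at least $\log|F|$.

The chain rule [16, Th. 13] states that
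$$H_{\min}^{\zeta+\zeta'+2\zeta''}(SA|E)\ge H_{\min}^{\zeta''}(S|AE)+H_{\min}^{\zeta'}(A|E)-\log(2/\zeta^2).\tag{4}$$
We always take $\zeta=e^{-\log^2n}$ in (4).

We also use the Datta–Renner lemma [15], [17]. If a state satisfies $\omega\preceq\Theta+\Xi$ with $\Theta,\Xi\succeq0$, then some subnormalized state $\tilde\omega\preceq\Theta$ lies within purified distance $\sqrt{2\operatorname{Tr}\Xi}$ of $\omega$.

The next three lemmas are proved in Appendix A.

**Lemma 1 (Extractors).** Let $w=\Theta(\sqrt{n\delta_n})$. Let $S$ be a uniform string of $O(n)$ bits, and let $\mathcal U$ be the set of bit strings of a given length, with $\log|S|\ge\log|\mathcal U|+w$. There is a map $\mathrm{Ext}(S,R)\in\mathcal U$, whose seed $R$ has length polylogarithmic in $n$, with two properties.

1. For every seed, all outputs have equally many preimages.
2. If $H(S|E)\gtrsim\log|\mathcal U|+w$ and $R$ is uniform and independent of $SE$, then $(\mathrm{Ext}(S,R),R)$ is uniform and independent of $E$, up to negligible trace distance.

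**Lemma 2.** Let $\omega,\omega',\omega_0$ be states with $\omega\preceq C\omega_0$ and $\frac12\|\omega-\omega'\|_1\le\zeta\le1$. Then
$$D(\omega\|\omega_0)\le D(\omega'\|\omega_0)+\zeta\log(eC/\zeta).$$

The third lemma replaces a quantum state by a short classical description. It adapts Aaronson's postselection argument [18] and is related to the multi-instance method for quantum advice [19].

**Lemma 3.** Let $0\preceq O_a\preceq I$, $a\in\mathcal A$, act on a space of dimension at most $2^q$, with $|\mathcal A|\ge2$. For each integer $g\ge1$ there is a list of at most $|\mathcal A|^g$ states with the following property. For every distribution $\mu$ on $\mathcal A$ and every state $\omega$, some listed $\omega'$ satisfies
$$\sum_a\mu(a)\operatorname{Tr}[O_a\omega']\ge2^{-q/g}\Big(\sum_a\mu(a)\operatorname{Tr}[O_a\omega]\Big)^2.$$

## III. Square Root Law

### A. Achievability

**Theorem 1 (Achievability).** Consider a channel satisfying the assumptions of Section II-B. Let $\eta(v)\le2$, $B(v)>0$, $J\ge0$ and $J>W_{\rm m}(v)-B(v)$. Then there is $\tau>0$ such that $(B(v),J)$ is achievable against $\lfloor\tau n\rfloor$ qubits. If $J=0$, the schemes have $K=1$.

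**Corollary 1.** If $q_n=o(n)$, every pair in $\mathcal C(W_{\rm m})$ is achievable against $q_n$ qubits.

*Proof (Corollary 1).* Silence achieves $L=0$. For the other pairs, apply Theorem 1 with $J$ slightly increased, and use closedness. ∎

*Proof (Theorem 1).* Delete the non-innocent symbols with $v_x=0$, and write $B=B(v)$ and $W_{\rm m}=W_{\rm m}(v)$. Fix $\epsilon\in(0,B)$ with $B+J\ge W_{\rm m}+4\epsilon$. We achieve every $L\in[B-\epsilon,B)$ with a $\tau$ that does not depend on $L$. A diagonal argument then gives $L=B$.

**Construction.** For a constant $T$ chosen below, put
$$\alpha=\Big(1-\frac1{\log n}\Big)\sqrt{\frac{\delta_n}n},\qquad b=\lfloor n/T\rfloor,\qquad w=\alpha b,\qquad\ell=w(W_{\rm m}+2\epsilon).$$
Thus $Tw/\sqrt{n\delta_n}\to1$. Alice sends $T$ blocks of length $b$ and is then silent.

For a distribution $\nu$ on $\mathcal Z^b$, define
$$r_\nu(\mathbf x)=\sum_{\mathbf z}\nu(\mathbf z)\frac{P(\mathbf z|\mathbf x)}{P_Z(\mathbf z)},\qquad\vartheta=e^{w(W_{\rm m}+\epsilon)}.$$
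Call a block codebook $(\mathbf x(a))_{a\in\mathcal A}$ *regular* if
$$\sup_\nu\Big|\frac1{|\mathcal A|}\sum_a\psi\big(r_\nu(\mathbf x(a))\big)-\mathbb E_{\mathbf X\sim P_X}\psi\big(r_\nu(\mathbf X)\big)\Big|\le e^{-w}\tag{5}$$
for both $\psi(r)=r$ and $\psi(r)=[r-\vartheta]^+$. The supremum over $\nu$ will handle wardens who tailor their strategy to the codebook.

**Lemma 4.** There is $C_0$, depending only on the channel and $v$, such that the following holds. Let $\mathcal A=\mathcal F\times\mathcal U$ with $\log|\mathcal U|\ge C_0w$. Suppose that, for each $f$, the words $\mathbf x(f,u)$, $u\in\mathcal U$, are independent with law $P_X$. Then the codebook is regular with probability $1-o(1)$.

The proof is in Appendix B. Take $\log|\mathcal U|=(C_0+B)w$, rounded up to whole bits. Put $C_1=C_0+2B+1$, and choose $T$ with $\epsilon T\ge C_1+2$.

The encoder uses independent uniform bit strings $S_0,F_1,\dots,F_T$, where $F_t$ contains a seed $R_t$. For $t=1,\dots,T$ it computes
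$$U_t=\mathrm{Ext}_t(\pi_t(S_{t-1}),R_t),\qquad A_t=(F_t,U_t),\qquad S_t=(S_{t-1},F_t),$$
and sends $\mathbf x_t(A_t)$. Here $\mathrm{Ext}_t$ comes from Lemma 1, $\pi_t$ is a public permutation, and $\mathbf x_t(\cdot)$ is a public block codebook.

In the present proof $F_t=R_t$. We take $\log M=LTw$ and $\log K=JTw$, rounded down to whole bits, and split the bits of $(m,k)$ into $S_0,R_1,\dots,R_T$. We draw the permutations uniformly and all codewords from $P_X$, independently. Since $L+J\ge W_{\rm m}+3\epsilon$, for large $n$ and all $t\le T$ we have
$$\log|A_t|\le C_1w,\qquad\log|S_{t-1}|-(t-1)\ell\ge(C_1+1)w.\tag{6}$$

**Reliability analysis.** Fix $L'\in(L,B)$. Let $\Pi_{\mathbf x}$ project onto the positive part of $\sigma_{\mathbf x}-e^{L'w}\sigma_\alpha^{\otimes b}$. For $G,G'\succeq0$ and $s\in(0,1)$, the projector $\Pi$ onto the positive part of $G-G'$ satisfies [20]
$$\operatorname{Tr}[G(I-\Pi)]+\operatorname{Tr}[G'\Pi]\le\operatorname{Tr}[G^{1-s}G'^s].$$
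Averaging over $\mathbf X\sim P_X$ and using $\operatorname{Tr}[\sigma_0^{1-s}\sigma_\alpha^s]\le1$ gives
$$\mathbb E\operatorname{Tr}[\sigma_{\mathbf X}(I-\Pi_{\mathbf X})]+e^{L'w}\,\mathbb E\operatorname{Tr}[\sigma_\alpha^{\otimes b}\Pi_{\mathbf X}]\le\exp\Big(sL'w-w\sum_{x\ne0}v_x\big(1-\operatorname{Tr}[\sigma_x^{1-s}\sigma_\alpha^s]\big)\Big).$$
We have $\sigma_\alpha\to\sigma_0$, and $(1-\operatorname{Tr}[\sigma_x^{1-s}\sigma_0^s])/s\to D(\sigma_x\|\sigma_0)$ as $s\to0$. So the right side is $o(1)$ for a small fixed $s$.

Given $k$, Bob uses the square root measurement built from the projectors $\bigotimes_t\Pi_{\mathbf x_t(A_t)}$. By the Hayashi–Nagaoka inequality [21], his error is at most twice the probability of rejecting the true message plus four times the sum of the probabilities of accepting each false one. The first probability has expectation $o(1)$.

For a false message, the expected acceptance probability is a product over blocks. A block in which the two indices differ contributes at most $e^{-L'w}$. There are two cases.

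- If the two strings $S_0$ differ, then the indices agree in block $t$ with probability at most $1/|\mathcal U|\le e^{-L'w}$ over $\pi_t$, by Lemma 1(1).
- If they agree, then some seed differs, so the indices differ in that block. There are $e^{o(w)}$ such messages.

Therefore
$$\mathbb EP_{\rm e}\le o(1)+4M\big(2e^{-L'w}\big)^T+4e^{o(w)-L'w}=o(1).$$

**Covertness analysis.** This part uses only (6) and the regularity of the codebooks. We begin with a classical tail bound, proved in Appendix C.

**Lemma 5.** There is $c\in(0,\min(\epsilon,1))$ such that the following holds for all small $\alpha$. Draw $\mathbf X\sim P_X$ and $\mathbf Z\sim P(\cdot|\mathbf X)$ of length $b$. Let $Y$ be the outcome of any joint measurement of $\xi_{\mathbf Z}$. Let $V$ be any function of $(\mathbf Z,Y)$ with at most $e^{cb}$ values. Then
$$\Pr\big[P(\mathbf X|Y,V)>\vartheta P_X(\mathbf X)\big]\le e^{-cw}.$$

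We now bound what a warden with quantum memory learns from one block.

**Lemma 6.** Let $A$ be a uniform index into a regular codebook with $\log|\mathcal A|\le C_1w$. Let $\Lambda$ be any channel from the $b$ outputs to a classical $Y$ and a register $Q$ of $q\le\tau_0b$ qubits, where $\tau_0=c^2/(4C_1)$. Then
$$H(A|YQ)\gtrsim\log|\mathcal A|-\ell.$$

*Proof.* Put $\omega_a=\Lambda(\rho_{\mathbf x(a)})/|\mathcal A|$ and $G=|\mathcal A|e^{-\ell}$. Consider the dual pair of semidefinite programs
$$p^*=\max\Big\{\sum_a\operatorname{Tr}[O_a\omega_a]:0\preceq O_a\preceq I,\ \sum_aO_a\preceq GI\Big\}$$
$$\phantom{p^*}=\min\Big\{G\operatorname{Tr}\Theta+\sum_a\operatorname{Tr}\Xi_a:\Theta,\Xi_a\succeq0,\ \omega_a\preceq\Theta+\Xi_a\Big\}.$$
Both are strictly feasible, so their values agree. An optimal dual solution has $\operatorname{Tr}\Theta\le1/G$ and $\sum_a\operatorname{Tr}\Xi_a\le p^*$. The Datta–Renner lemma then gives $H_{\min}^{\sqrt{2p^*}}(A|YQ)\ge\log G$. It remains to show that $p^*$ is negligible.

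Since $Y$ is classical, we may take optimal operators $O_a=\bigoplus_yO_{a,y}$. Generate Willie's state by drawing $\mathbf Z\sim P(\cdot|\mathbf x(A))$ and applying $\Lambda$ to $\xi_{\mathbf Z}$. Let $\omega_{\mathbf z,y}$ be the conditional state of $Q$. Given $\mathbf Z$, the index $A$ is independent of $YQ$, so
$$p^*=\mathbb E\sum_aP(a|\mathbf Z)\operatorname{Tr}[O_{a,Y}\,\omega_{\mathbf Z,Y}].$$

For each $y$, apply Lemma 3 to $(O_{a,y})_a$ with $g=\lfloor c/(C_1\alpha)\rfloor$. Let $V(\mathbf z,y)$ be the position of the listed state chosen for $\mu=P(\cdot|\mathbf z)$ and $\omega_{\mathbf z,y}$. It has at most $|\mathcal A|^g\le e^{cb}$ values. Write $Y'=(Y,V)$, and let $t(a,y')$ be the expectation of $O_{a,y}$ in that listed state. Then $0\le t\le1$ and $\sum_at(a,y')\le G$. By Jensen's inequality,
$$\mathbb E\,t(A,Y')\ge2^{-q/g}(p^*)^2.\tag{7}$$

Now apply the same channel $\mathbf Z\to Y'$ when $\mathbf X\sim P_X$. In this experiment, let $P'$ be the law of $Y'$ and let $\nu_{y'}$ be the posterior of $\mathbf Z$. Bayes' rule gives
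$$P(y'|\mathbf x)=P'(y')\,r_{\nu_{y'}}(\mathbf x).$$
Using $tr\le\vartheta t+[r-\vartheta]^+$, then (5), and then Lemma 5, we obtain
$$\begin{aligned}\mathbb E\,t(A,Y')&=\sum_{y'}P'(y')\frac1{|\mathcal A|}\sum_at(a,y')\,r_{\nu_{y'}}(\mathbf x(a))\\&\le\frac{\vartheta G}{|\mathcal A|}+e^{-w}+\sum_{y'}P'(y')\,\mathbb E_{\mathbf X\sim P_X}[r_{\nu_{y'}}(\mathbf X)-\vartheta]^+\\&\le e^{-\epsilon w}+e^{-w}+e^{-cw}.\end{aligned}$$
For large $n$ we have $g\ge c/(2C_1\alpha)$, so $q/g\le cw/2$. With (7), this gives $(p^*)^2\le3e^{-cw/2}$. ∎

Let $\rho^*=\rho_\alpha^{\otimes Tb}\otimes\rho_0^{\otimes(n-Tb)}$.

**Lemma 7.** Suppose that (6) holds and that all codebooks are regular. Then $\|\Lambda(\bar\rho^n)-\Lambda(\rho^*)\|_1$ is negligible for wardens with at most $\tau_0b$ qubits.

*Proof.* Let $E_t$ be Willie's registers after block $t$. We prove two claims by induction on $t$:

- (a) $H(S_t|E_t)\gtrsim\log|S_t|-t\ell$;
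- (b) the state of $E_t$ is negligibly close to its state under input $\rho^*$.

Both are trivial for $t=0$. Assume them for $t-1$. By (a), (6) and Lemma 1, the index $A_t$ is uniform and independent of $E_{t-1}$, up to a negligible error.

If this held exactly, block $t$ would be independent of $E_{t-1}$ and in the average state of the codebook. Applying (5) with $\psi(r)=r$ to point masses $\nu$ shows that this state is within $e^{-w}$ of $\rho_\alpha^{\otimes b}$ in trace norm. This proves (b).

In the same exact situation, Willie's action on block $t$, with $E_{t-1}$ as an ancilla, is a channel covered by Lemma 6. Hence, in the actual state,
$$H(A_t|E_t)\gtrsim\log|A_t|-\ell.$$
Next, $F_t$ is uniform and independent of $S_{t-1}E_{t-1}$, and $A_tE_t$ is obtained from $A_tE_{t-1}$ by a channel. Hence
$$H(S_t|A_tE_t)\gtrsim\log|S_t|-(t-1)\ell-\log|A_t|.$$
Add the two bounds using (4). Since $A_t$ is a function of $S_t$, this proves (a). The errors stay negligible because $T$ is constant. ∎

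Take $\tau=\tau_0/(2T)$. Since $\bar\rho^n\preceq p^{-n}\rho_0^{\otimes n}$, Lemmas 2 and 7 give, for every warden with $\lfloor\tau n\rfloor$ qubits,
$$D\big(\Lambda(\bar\rho^n)\|\Lambda(\rho_0^{\otimes n})\big)\le D\big(\Lambda(\rho^*)\|\Lambda(\rho_0^{\otimes n})\big)+n^{-\omega(1)}.\tag{8}$$
We have not yet used $\eta(v)\le2$. With this condition, data processing and (3) bound the first term on the right by $\delta_n(1-1/\log n)$ for large $n$. Thus $\mathcal D_{\lfloor\tau n\rfloor}\le\delta_n$.

**Identification of a specific code.** By Lemma 4 and Markov's inequality, with probability $1-o(1)$ all $T$ codebooks are regular and $P_{\rm e}=o(1)$. Fix one such realization. ∎

### B. Converse

**Theorem 2 (Converse).** Consider a channel satisfying the assumptions of Section II-B. Let $\theta\in[0,1]$, and suppose that $q_n\ge d^2\log_2(n+1)$ and $q_n\ge\theta n\log_2d$ for large $n$. Then every pair achievable against $q_n$ qubits lies in $\mathcal C\big((1-\theta)W_{\rm m}+\theta W\big)$.

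*Proof.* We follow the converses of [1], [3], using two specific wardens. Let $\sqrt{n\delta_n}\,v_x^{(n)}$ be the expected number of occurrences of $x$ in the codeword. Willie's average one-system marginal is $\tilde\rho=\rho_0+\sqrt{\delta_n/n}\,\Delta_{v^{(n)}}$.

The first warden runs the sequential Schur transform [22]. In the decomposition $(\mathbb C^d)^{\otimes i}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, he records $\lambda$ and keeps only the unitary-group factor $\mathcal Q_\lambda$. He absorbs each new system by a Clebsch–Gordan transform. This fits in his memory because $\dim\mathcal Q_\lambda\le(n+1)^{d^2}$.

Appending a maximally mixed state on $\mathcal P_\lambda$ to his final state produces the average of his input over all permutations. This averaging fixes $\rho_0^{\otimes n}$, and it makes every marginal of $\bar\rho^n$ equal to $\tilde\rho$. Data processing and superadditivity give
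$$\delta_n\ge nD(\tilde\rho\|\rho_0).$$
Because $\rho_0$ is not a mixture of the other states, $\|\Delta_v\|_1$ is at least a constant times $\sum_xv_x$. Pinsker's inequality therefore bounds $v^{(n)}$. Pass to a subsequence with $v^{(n)}\to v$. By (3), $\eta(v)\le2$.

Fano's inequality and the Holevo bound give
$$(1-P_{\rm e})\log M-\log2\le\mathbb E\,D(\sigma_{\mathbf x(m,k)}\|\sigma_0^{\otimes n})=\sqrt{n\delta_n}\,B(v^{(n)}).\tag{9}$$
Hence $L\le B(v)$.

The second warden records a uniformly random set of $\lfloor\theta n\rfloor$ positions and stores those systems. He applies a fixed measurement $\mathcal M$ to each of the others. For his channel $\Lambda$, additivity gives
$$\frac{\mathbb E\,D\big(\Lambda(\rho_{\mathbf x(m,k)})\|\Lambda(\rho_0^{\otimes n})\big)}{\sqrt{n\delta_n}}\to\theta W(v)+(1-\theta)\sum_{x\neq0}v_xD\big(\mathcal M(\rho_x)\|\mathcal M(\rho_0)\big).$$
The numerator equals his Holevo information about $(m,k)$ plus $D(\Lambda(\bar\rho^n)\|\Lambda(\rho_0^{\otimes n}))$. It is thus at most $\log M+\log K+\delta_n$. Combining this with (9) and taking the supremum over $\mathcal M$ yields
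$$J\ge\theta W(v)+(1-\theta)W_{\rm m}(v)-B(v).\qquad∎$$

Corollary 1 and Theorem 2 with $\theta=0$ give the main result.

**Corollary 2.** Under the assumptions of Section II-B, if $d^2\log_2(n+1)\le q_n=o(n)$, then the set of pairs achievable against $q_n$ qubits is exactly $\mathcal C(W_{\rm m})$.

**Remark 1.** The range $o(n)$ is sharp. Take binary inputs with noncommuting $\rho_0,\rho_1$, so that $D_{\rm m}(\rho_1\|\rho_0)<D(\rho_1\|\rho_0)$ [23]. Suppose that $0<D(\sigma_1\|\sigma_0)\le D_{\rm m}(\rho_1\|\rho_0)$. By Theorem 2, any memory with $\liminf q_n/n>0$ strictly raises the key needed at capacity.

## IV. Special Cases

### A. No key with a much weaker receiver

Fix any $\beta\in(0,1)$. Let
$$\rho_0=\begin{pmatrix}1-a&0\\0&a\end{pmatrix},\qquad\rho_1=\begin{pmatrix}1-a&t\\t&a\end{pmatrix}.$$
Bob receives his own copy of $\rho_x$ with probability $\beta$, and an erasure flag otherwise. Then $D(\sigma_1\|\sigma_0)=\beta D(\rho_1\|\rho_0)$. Against unlimited memory, Alice and Bob need $(1-\beta)/\beta$ key bits per message bit [1].

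By (3),
$$D(\rho_1\|\rho_0)=\frac{t^2}{1-2a}\log\frac{1-a}a+O(t^3).$$
A measured relative entropy is at most the corresponding $\chi^2$-divergence. That divergence is at most $4t^2$, by the bound stated after (10).

Choose $a$ with $\beta\log\frac{1-a}a>4$, and then choose $t>0$ small. We get $D(\sigma_1\|\sigma_0)>D_{\rm m}(\rho_1\|\rho_0)$. By Theorem 1, the full covert capacity is achievable with no key against $\lfloor\tau n\rfloor$ qubits, for some $\tau>0$.

### B. Bob with constant quantum memory

The decoder in Theorem 1 measures all the blocks jointly. An arbitrarily small loss in the two rates removes this need.

**Theorem 3.** Under the hypotheses of Theorem 1, let $J>0$ and $L<B(v)$. There are constants $\tau>0$ and $k_0$ such that $(L,J)$ is achievable against $\lfloor\tau n\rfloor$ qubits by a receiver who holds at most $k_0$ channel outputs at any time.

*Proof.* **Construction.** Use the encoder of Theorem 1 with $\epsilon\le J$. We may assume $L\ge B-\epsilon$. The key is now $(S_0,R_1,\dots,R_T)$. The message is $(m_1,\dots,m_T)$, where $\log|m_t|=Lw$ rounded down to whole bits, and $F_t=(R_t,m_t)$. Condition (6) holds because
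$$\log|S_{t-1}|-(t-1)\ell\ge Tw\min(J,\ J+L-W_{\rm m}-2\epsilon)-o(w)\ge\epsilon Tw-o(w).$$

Let $P^\beta$ be the input law with $P^\beta(x)=\beta v_x$ for $x\ne0$. Its Holevo information at Bob is $\beta B-O(\beta^2)$. Fix $\beta>0$ and $L'>L$ such that this exceeds $\beta L'$. Fix $\epsilon_0\in(0,1/4)$ with $(1-\epsilon_0)(1-4\epsilon_0)L'>L$.

For a large constant $k_0$, a random inner code with $\lceil e^{k_0\beta L'}\rceil$ words of length $k_0$, drawn from $P^\beta$, has expected error at most $\epsilon_0$ for each message [21].

For each block and each value of $(R_t,U_t)$, independently draw a code for $m_t$ as follows.

1. Mark each position independently with probability $\alpha/\beta$. Unmarked positions carry $0$.
2. Divide the first marked positions into $n_0=\lfloor(1-\epsilon_0)w/(\beta k_0)\rfloor$ consecutive groups of size $k_0$. Give each group an independent inner code.
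3. Encode $m_t$ by a fixed outer code of length $n_0$ and distance greater than $4\epsilon_0n_0$, followed by the inner codes.
4. Fill the unused marked positions independently from $P^\beta$. If there are too few marks for step 2, fill all marked positions in this way.

By the Gilbert–Varshamov bound, the outer code can have logarithmic size at least $n_0((1-4\epsilon_0)k_0\beta L'-\log2)$. This exceeds $Lw$ for large $k_0$ and $n$.

**Reliability analysis.** If Bob has decoded the earlier blocks, he knows $(R_t,U_t)$ and hence the marks. He stores one group at a time and measures it. With probability $1-o(1)$ there are enough marks. Over the random code the inner errors are independent, so with probability $1-o(1)$ there are at most $2\epsilon_0n_0$ of them. The outer code corrects these. A union bound over the $T$ blocks gives $\mathbb EP_{\rm e}=o(1)$.

**Covertness analysis.** Every codeword has law $P_X$. For fixed $F_t$, the codewords for different $U_t$ are independent. Lemmas 4 and 7 therefore apply, and we finish as in Theorem 1. ∎

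### C. No quantum memory

Define
$$\eta_0(v)=\sum_{i,j}\frac{2|\langle i|\Delta_v|j\rangle|^2}{\lambda_i+\lambda_j}.\tag{10}$$
By [24], every measurement of $(\rho_0+s\Delta_v)^{\otimes n}$ has Fisher information at most $n\eta_0(v)$ at $s=0$. For $n=1$, some measurement attains this bound.

**Theorem 4.** Under the assumptions of Section II-B, let $\delta_n\to0$. The set of pairs achievable against $0$ qubits is $\mathcal C(W_{\rm m})$ with $\eta$ replaced by $\eta_0$.

*Proof.* For the converse, a warden who applies $\mathcal M$ to each system gives $\delta_n\ge nD(\mathcal M(\tilde\rho)\|\mathcal M(\rho_0))$. An informationally complete $\mathcal M$ bounds $v^{(n)}$, so a subsequence converges to some $v$. The measurement attaining $\eta_0(v)$ then gives $\eta_0(v)\le2$. The rest is the proof of Theorem 2 with $\theta=0$.

For achievability, closedness lets us assume $\eta_0(v)<2$. It suffices to bound the right side of (8) when $\Lambda$ is a measurement with outcome $Y$. Write $P_Z(z)/P_0(z)=1+\alpha f(z)$, where $f$ does not depend on $\alpha$. Put
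$$u=\prod_{i\le Tb}(1+\alpha f(Z_i))-1,\qquad u_1=\alpha\sum_{i\le Tb}f(Z_i),\qquad s^2=Tb\alpha^2\le\delta_n.$$
Take expectations under silence, so that $\mathbb Ef=0$. For $j\le4$,
$$\mathbb E(1+u)^j=1+\binom j2s^2\,\mathbb Ef^2+o(s^2).$$
Hence $\mathbb Eu^2=s^2\mathbb Ef^2+o(s^2)$ and $\mathbb Eu^4=o(s^2)$, and so $\mathbb E|u|^3=o(s^2)$. Since $\mathbb Euu_1=\mathbb Eu_1^2=s^2\mathbb Ef^2$, we also have $\mathbb E(u-u_1)^2=o(s^2)$.

The likelihood ratio of $Y$ is $1+\mathbb E[u|Y]$. The variable $\mathbb E[u_1|Y]$ is $\alpha$ times the score of $Y$, so its second moment is at most $s^2\eta_0(v)$. Using $h(1+r)\le r^2/2+|r|^3$ for $r\ge-1$, we find that the relative entropy satisfies
$$\mathbb E\,h\big(1+\mathbb E[u|Y]\big)\le s^2\big(\eta_0(v)/2+o(1)\big).$$
With (8), this gives $\mathcal D_0\le\delta_n$ for large $n$. ∎

## V. Discussion

### A. Stronger wardens

Lemma 7 uses the memory bound only at the ends of the $T$ blocks. Theorems 1 and 3 therefore also hold against a warden who has unlimited quantum memory within each block. As in [1], the message must be uniform and unknown to Willie, since its entropy takes the place of key.

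### B. Future Work

We have not found the exact region when $q_n/n$ tends to a positive constant below $\log_2d$. Theorems 1 and 2 give bounds in that range, but our constant $\tau$ is not explicit. The transition from $\eta_0$ to $\eta$, which takes place between $0$ and $O(\log n)$ qubits, also remains open. Finally, our key converse assumes a deterministic encoder, and we do not treat private randomness at Alice.

## Appendix A

*Proof (Lemma 1).* By [25, Cor. 5.4], there is a quantum-proof strong extractor from $n'$ bits to $m'$ bits with error $\zeta$. It requires $m'+4\log_2(1/\zeta)+O(1)$ bits of conditional min-entropy and a seed of $O(\log^2(n'/\zeta)\log m')$ bits. If the entropy bound holds only with smoothing $\zeta'$, the error is at most $\zeta+2\zeta'$ [25, Lem. 3.5]. Taking $\zeta=e^{-\log^2n}$ gives property 2.

For each seed, change as few values as possible to obtain property 1. The fraction changed is the variational distance from uniform of the output on a uniform input. Its average over seeds is at most $\zeta$. Since $(S,R)$ is uniform, the change moves the joint state by at most $\zeta$ in trace distance, so property 2 survives. ∎

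*Proof (Lemma 2).* Frenkel's formula [26] can be written as
$$D(\omega\|\omega_0)=\int_1^\infty\Big(\frac{\operatorname{Tr}[\omega-t\omega_0]^+}t+\frac{\operatorname{Tr}[\omega_0-t\omega]^+}{t^2}\Big)dt.$$
The first numerator vanishes for $t\ge C$, and it exceeds its value for $\omega'$ by at most $\zeta$. The second exceeds its value for $\omega'$ by at most $\min(t\zeta,1)$. Integrating gives $\zeta\log C+\zeta\log(1/\zeta)+\zeta$. ∎

*Proof (Lemma 3).* For each word $a_1\dots a_j$ with $0\le j<g$, let $\Omega=O_{a_j}\cdots O_{a_1}$. If $\Omega\ne0$, put $\Omega\Omega^\dagger/\operatorname{Tr}[\Omega\Omega^\dagger]$ on the list. There are at most $|\mathcal A|^g$ such words.

Given $\mu$, let $\bar O=\sum_a\mu(a)O_a$, and let $\kappa$ be the maximum of $\operatorname{Tr}[\bar O\omega']$ over the list. Let $e_j=\mathbb E\operatorname{Tr}[\Omega\Omega^\dagger]$ for a word of $j$ independent letters drawn from $\mu$. Then $e_0\le2^q$. Since $O_a^2\preceq O_a$, we have $e_{j+1}\le\kappa e_j$ for $j<g$.

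Convexity of the squared Hilbert–Schmidt norm gives
$$e_g\ge\|\mathbb E\Omega\|_2^2=\operatorname{Tr}\bar O^{2g}\ge(\operatorname{Tr}[\bar O\omega])^{2g}.$$
Hence $2^q\kappa^g\ge(\operatorname{Tr}[\bar O\omega])^{2g}$. ∎

## Appendix B

*Proof (Lemma 4).* Let $r_{\max}(\mathbf x)=\max_{\mathbf z}P(\mathbf z|\mathbf x)/P_Z(\mathbf z)$. For one symbol and small $\alpha$, this ratio is at most $1/P_X(0)$ if $x=0$, and at most $2/p$ otherwise. Hence, for a constant $C$,
$$\mathbb E\,r_{\max}(\mathbf X)^2\le(1+C\alpha)^b\le e^{Cw}.$$

Fix $f$, and consider the left side of (5) for the words $\mathbf x(f,u)$. Both functions $\psi$ are 1-Lipschitz and vanish at $0$. By symmetrization and the contraction principle [27, Th. 4.12], its expectation is at most
$$4\,\mathbb E\sup_\nu\Big|\frac1{|\mathcal U|}\sum_u\varsigma_u\,r_\nu(\mathbf x(f,u))\Big|,$$
where the $\varsigma_u$ are independent uniform signs.

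The sum is linear in $\nu$, so the supremum is attained at one of the $|\mathcal Z|^b$ point masses. The maximal inequality for sub-Gaussian variables bounds the last display by
$$4\sqrt{2\log(2|\mathcal Z|^b)\,e^{Cw}/|\mathcal U|}.$$
With $C_0=C+4$ this is $O(\sqrt b\,e^{-2w})$, which is $o(e^{-w})$ because $w\ge n^{\Omega(1)}$. The deviation of the whole codebook is at most the average of these deviations over $f$. Markov's inequality completes the proof. ∎

## Appendix C

*Proof (Lemma 5).* We first prove an inequality for one symbol. We then sum it by the change-of-measure method for strong converses [28]. For a distribution $\nu$ on $\mathcal Z$, put
$$\varphi(\nu)=\sum_{x\ne0}v_x\,h(\nu(x)/p).$$

**A linear majorant.** Let $\mathcal S=\{E\succeq0:\operatorname{Tr}[E\rho_0]=1\}$. For $E\in\mathcal S$, define the distribution $\nu_E(z)=P_0(z)\operatorname{Tr}[E\xi_z]$. Convex decompositions $I=\sum_yp_yE_y$ in $\mathcal S$ correspond to measurements $\mathcal M=\{p_yE_y\}$, and
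$$\sum_yp_y\varphi(\nu_{E_y})=\sum_{x\neq0}v_xD\big(\mathcal M(\rho_x)\|\mathcal M(\rho_0)\big).$$
The concave envelope of $E\mapsto\varphi(\nu_E)$ therefore equals $W_{\rm m}$ at $I$.

The point $I$ lies in the relative interior of $\mathcal S$. A supporting hyperplane there gives a Hermitian $\Gamma$ with $\varphi(\nu_E)\le\operatorname{Tr}[\Gamma E]$ on $\mathcal S$ and $\operatorname{Tr}\Gamma=W_{\rm m}$. Because the $\xi_z$ span the Hermitian operators, we can write $\Gamma=\sum_z\gamma(z)P_0(z)\xi_z$. With $\nu(\gamma)=\sum_z\nu(z)\gamma(z)$, this gives
$$\varphi(\nu_E)\le\nu_E(\gamma),\qquad P_0(\gamma)=W_{\rm m}.$$

Call a distribution $\nu'$ *admissible* if $\nu'(z)\propto P_Z(z)\operatorname{Tr}[E\xi_z]$ for some $E\in\mathcal S$. Then $\|\nu'-\nu_E\|_1=O(\alpha)$. The function $\varphi(\nu)-\nu(\gamma)$ is bounded and uniformly continuous. For small $\alpha$, it is thus at most $\epsilon/4$ within a fixed distance of any admissible $\nu'$. Beyond that distance, Pinsker's inequality bounds $D(\nu\|\nu')$ away from zero. So there is a constant $C$ such that, for all $\nu$ and all admissible $\nu'$,
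$$\varphi(\nu)\le\nu(\gamma)+\epsilon/4+C\,D(\nu\|\nu').\tag{11}$$

**One symbol.** Let $P_{X|Z}$ be the reverse channel under $P_X$. Let $\mu$ be a law of $(X,Z)$ with $Z$-marginal $\nu$, and put $e(\mu)=D(\mu\|\nu P_{X|Z})$. Let $\tilde\nu$ be the $X$-marginal of $\nu P_{X|Z}$, and put $r_x=\tilde\nu(x)/P_X(x)$. By data processing, $D(\mu_X\|\tilde\nu)\le e(\mu)$. For $s\in(0,1)$, the Donsker–Varadhan inequality gives
$$\begin{aligned}D(\mu_X\|P_X)&=D(\mu_X\|\tilde\nu)+\mathbb E_\mu\log r_X\\&\le\Big(1+\frac1s\Big)e(\mu)+\frac1s\log\sum_xP_X(x)r_x^{1+s}\\&\le\Big(1+\frac1s\Big)e(\mu)+\sum_xP_X(x)h_s(r_x),\end{aligned}$$
where $h_s(r)=(r^{1+s}-r)/s-r+1$.

Here $r_x=\nu(x)/p+O(\alpha)$ for $x\ne0$. Also $r_0=1+O(\alpha)$, so $h_s(r_0)=O(\alpha^2)$. As $s\to0$, we have $h_s\to h$ uniformly on bounded sets. Fix $s$ small and enlarge $C$ to at least $1+1/s$. Together with (11), for small $\alpha$ we obtain
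$$D(\mu_X\|P_X)\le\alpha\big(\nu(\gamma)+\epsilon/2+C\,D(\nu\|\nu')\big)+C\,e(\mu).\tag{12}$$

**Change of measure.** Let $P$ be the law of $(\mathbf X,\mathbf Z,Y,V)$. Suppose that the event in the lemma has probability $e^{-\kappa}$ with $\kappa\le cw$. Let $\mu$ now denote $P$ conditioned on this event, so $D(\mu\|P)=\kappa$.

Let $\mu_i$ be the conditional law under $\mu$ of $(X_i,Z_i)$ given $(Y,V,X^{i-1},Z^{i-1})$. Let $\nu_i$ be its $Z$-marginal. Let $\nu_i'$ be the conditional law under $P$ of $Z_i$ given $(Y,Z^{i-1})$. The law $\nu_i'$ is admissible: contract the measurement operator for $Y$ with $\xi_{Z_j}$ for $j<i$ and with $\rho_\alpha$ for $j>i$.

With expectations taken under $\mu$, we have four bounds.

1. The definition of the event gives
$$w(W_{\rm m}+\epsilon)<\mathbb E\log\frac{P(\mathbf X|Y,V)}{P_X(\mathbf X)}\le\mathbb E\log\frac{\mu(\mathbf X|Y,V)}{P_X(\mathbf X)}\le\sum_i\mathbb E\,D\big((\mu_i)_X\|P_X\big).$$
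The last step uses the chain rule and convexity.

2. Let $\tilde P$ be $P$ with $V$ replaced by an independent uniform variable. Then $P\le e^{cb}\tilde P$, so $D(\mu\|\tilde P)\le\kappa+cb$. The chain rule in the order $Y,V,Z_1,X_1,Z_2,X_2,\dots$ gives
$$\sum_i\mathbb E\,D(\nu_i\|\nu_i')\le\kappa+cb.$$

3. Under $P$, the word $\mathbf X$ given $(\mathbf Z,Y,V)$ has law $\prod_iP_{X|Z}(\cdot|Z_i)$. By convexity, conditioning also on $Z_{i+1},\dots,Z_b$ can only increase $\mathbb E\,e(\mu_i)$. The chain rule then gives
$$\sum_i\mathbb E\,e(\mu_i)\le\kappa.$$

4. We have $\sum_iD(\mu_{Z_i}\|P_Z)\le\kappa\le\alpha b$. Pinsker's inequality and the Cauchy–Schwarz inequality give
$$\sum_i\mathbb E\,\nu_i(\gamma)=\sum_i\mathbb E\,\gamma(Z_i)\le b\big(W_{\rm m}+O(\sqrt\alpha)\big).$$

Sum (12) over $i$ and insert these bounds. The result is
$$w(W_{\rm m}+\epsilon)<w\big(W_{\rm m}+\epsilon/2+O(\sqrt\alpha)+3Cc\big).$$
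This is false when $c\le\epsilon/(12C)$ and $\alpha$ is small. The event therefore has probability at most $e^{-cw}$. ∎
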